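\documentclass[a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\eps}{\varepsilon}

\title{Counting Hops in Graph Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How much of a network's routing must be traced before its topology is certain? Let $G$ be a hidden connected, undirected, unweighted graph with $n$ vertices and bounded degree. Kannan, Mathieu and Zhou verify and reconstruct $G$ with $n^{1+o(1)}$ shortest path queries, where a path of any length counts as one query. We charge for hops instead, and show that the almost linear bound is then lost. Routes follow fixed shortest path trees, with ties broken in the worst case. If every returned path costs its length, then verification costs $n^{3/2\pm o(1)}$. Our main result concerns the smaller \emph{shared cost}, under which a hop is paid once per destination, however many returned paths use it. We prove that randomized verification requires shared cost $n^{5/4-o(1)}$, already for maximum degree four. We also give a randomized reconstruction algorithm of expected shared cost $n^{4/3+o(1)}$. In particular, reading that many routing table entries is enough to recover $G$. The gap between $5/4$ and $4/3$ remains open.
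\end{abstract}

\section{Introduction}

How much of a network's routing must be traced before its topology is certain? The usual abstraction of traceroute is an oracle that takes two vertices and returns a shortest path between them. Kannan, Mathieu and Zhou~\cite{KMZ} proved that $n^{1+o(1)}$ calls to this oracle suffice to verify, and even to reconstruct, any connected unweighted graph of bounded degree. Their count gives all answers the same price. A traceroute, however, discovers its path one router at a time, and a path may contain $\Omega(n)$ routers. The number of queries therefore controls neither the amount of probing nor the time needed to read the answers.

Measurement systems do not pay for every path in full either. Routes to a common destination merge, so a probe can stop at the first router that has already been traced towards that destination. This is the forward stopping rule of Doubletree~\cite{Doubletree}. Under this rule a whole shortest path tree costs only $n-1$ hops. The recursive verification algorithm of~\cite{KMZ} consists mostly of queries from many vertices to a few centers, so one might expect the rule to restore an almost linear bound. We show that it does not, for any algorithm.

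Earlier work on this subject counts queries of various kinds. With distance queries, Mathieu and Zhou~\cite{MZ} reconstruct bounded degree graphs using $\tilde O(n^{3/2})$ queries. Buraczewski and Gawrychowski~\cite{BuG} recently improved this to $n^{4/3+o(1)}$, and Bastide and Groenland~\cite{BaG} showed that $\Omega(n\log n)$ queries are needed even for trees. These algorithms do not bound hops, since learning one distance may take many hops. Beerliova et al.~\cite{Beerliova} let a query return all shortest paths from a vertex, and Bampas et al.~\cite{Bampas} let it return the whole routing table of a vertex. Afshar et al.~\cite{Afshar} study an oracle that returns the $k$th vertex of a route at unit cost, without tracing the rest of the route.

\subsection{The Problem}

The hidden graph $G=(V,E)$ is connected, undirected and unweighted. It has $n$ vertices and maximum degree at most a constant $\Delta$. For each \emph{destination} $t\in V$, an arbitrary shortest path tree $\mathcal T_t$ rooted at $t$ is fixed. A query $(z,t)$ returns the \emph{route} from $z$ to $t$, which is their path in $\mathcal T_t$. In \emph{reconstruction} we know $V$ and must output $E$. In \emph{verification} we also know a connected graph $\hat G=(V,\hat E)$ and must decide whether $G=\hat G$.

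We measure a sequence of queries in two ways.
\begin{itemize}
\item Its \emph{total length} is the sum of the lengths of the returned routes.
\item Its \emph{shared cost} is the number of distinct pairs $(w,t)$ such that $w\ne t$ lies on a returned route with destination $t$.
\end{itemize}
The shared cost is the number of routing table entries that the routes pass through. It is at most the total length, and at most $n^2$. The algorithm chooses which end of each query is the destination. All bounds are worst case over $G$ and the trees $\mathcal T_t$. For a randomized algorithm we take the expected cost, and in the lower bounds we allow error probability $1/3$.

\begin{table}[t]
\centering
\caption{Bounds for bounded degree graphs. The last two rows are new.}
\begin{tabular}{|l|l|l|}
\hline
\emph{Measure} & \emph{Task} & \emph{Complexity}\\
\hline
number of queries & verification, reconstruction & $n^{1+o(1)}$ \cite{KMZ}\\
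\hline
shared cost & verification, reconstruction & between $n^{5/4-o(1)}$ and $n^{4/3+o(1)}$\\
\hline
total length & verification & $n^{3/2\pm o(1)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Our Results}

We write $\Lambda$ for any factor of the form $2^{O(\sqrt{\log n\log\log n})}$, which is $n^{o(1)}$.

\subsubsection{Shared Cost.}

\begin{theorem}\label{thm:lower}
For every large $n$ there is an $n$-vertex graph $\hat G$ of maximum degree $4$ whose verification requires expected shared cost at least $n^{5/4}/\Lambda$, for worst case routing trees. This holds even if $G$ is promised to have maximum degree $4$ and to be either $\hat G$ or $\hat G$ with one added edge.
\end{theorem}

The same bound follows for reconstruction. By~\cite{KMZ}, the graph $\hat G$ can be verified with $n^{1+o(1)}$ distance queries. Thus tracing routes is polynomially more expensive than asking for their lengths, even when repeated hops are free.

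Routes to $t$ can reveal a possible edge $\{u,v\}$ against worst case ties only if the distances from $t$ to $u$ and to $v$ differ by at least two. The recursion of~\cite{KMZ} always finds destinations that do this for many pairs. We cannot remove those destinations, so we make them expensive. The possible edges are arranged in a hierarchy of boxes. A gadget for each box keeps the two ends of its own edges within one of each other. Only at the last level does this fail, and there the ends are reached through long disjoint paths. There is no room to give each box its own long paths, so they are shared by hashing, and we bound the harm done by collisions. See Section~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
For every constant $\Delta$ there is a randomized polynomial time algorithm that always reconstructs $G$ and has expected shared cost at most $n^{4/3}\Lambda$.
\end{theorem}

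The algorithm first finds small connected cells that cover the unknown edges. It then traces routes between sparse subsets of each cell, until the ends of every unknown edge are close in the known subgraph. It finishes with the greedy algorithm of~\cite{KMZ}, restricted to short queries. See Section~\ref{sec:upper}.

A \emph{next-hop query} $(w,t)$ returns only the parent of $w$ in $\mathcal T_t$. Following such answers, and remembering them, simulates any sequence of routes at its shared cost.

\begin{corollary}
A connected unweighted graph of bounded degree can be reconstructed with an expected number of $n^{4/3+o(1)}$ next-hop queries.
\end{corollary}

We have not been able to close the gap between Theorems~\ref{thm:lower} and~\ref{thm:upper}. Also, Theorem~\ref{thm:lower} is about routes that are followed until they end or join an earlier route. It gives no lower bound for isolated next-hop or $k$th-hop queries.

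\subsubsection{Total Length.}
Without sharing, we determine the exponent for verification.

\begin{theorem}\label{thm:length}
For every constant $\Delta$ there is a deterministic verification algorithm of total length at most $n^{3/2}\Lambda$. For $\Delta\ge3$, every randomized verification algorithm has expected total length $\Omega(n^{3/2}/\sqrt{\log n})$ in the worst case, even when $\hat G$ is a tree.
\end{theorem}

\section{Notation and Preliminaries}

Logarithms are to base $2$. We write $\delta$ for the distance in the graph under discussion, and $\delta_X$ for the distance in a subgraph $X$. For $A\subseteq V$, let $N_2(A)$ be the set of vertices within distance $2$ of $A$. The \emph{cluster} of a vertex $w$ is $C_A(w)=\{v:\delta(w,v)<\delta(A,v)\}$. We use two known results.

\begin{lemma}[\cite{TZ}, in the form stated in \cite{KMZ}]\label{lem:TZ}
For every connected $n$-vertex graph, every vertex set $U$ and every integer $\sigma\in[1,n]$, there is a set $A$ of at most $2\sigma\log n$ vertices such that $|C_A(w)\cap U|\le4|U|/\sigma$ for all $w$.
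\end{lemma}

\begin{lemma}[\cite{AP}]\label{lem:AP}
For every connected $n$-vertex graph and every $R\ge1$, there are vertex sets of diameter $O(R\log n)$ and of total size $O(n\log n)$ such that any two vertices at distance at most $R$ lie in a common set.
\end{lemma}

For the lower bounds, distances are taken in $\hat G$. A query $(z,t)$ \emph{exposes} a non-edge if its ends can be named $u,v$ so that
\begin{equation}\label{eq:expose}
\delta(z,v)+1+\delta(u,t)<\delta(z,t).
\end{equation}
This is the covering relation of~\cite{KMZ}. It says that adding the edge shortens the distance from $z$ to $t$. It implies $\delta(t,v)\ge\delta(t,u)+2$.

\begin{lemma}\label{lem:yao}
Fix routing trees for $\hat G$, either cost measure, and a set $F$ of non-edges, each of which can be added within the degree bound. Suppose that queries of cost $c$ on $\hat G$ always expose at most $\kappa c$ members of $F$. Then verification requires expected cost at least $|F|/(3\kappa)$.
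\end{lemma}

\begin{proof}
For $e\in F$, choose the trees of $\hat G+e$ as follows. A vertex whose distance to $t$ is unchanged keeps its parent in $\mathcal T_t$, and the other vertices take any valid parent. The old parent of an unchanged vertex is itself unchanged. So these are shortest path trees, and a query that does not expose $e$ has the same answer in both graphs. With the same random bits, the two executions agree until $e$ is exposed. Their acceptance probabilities differ by at least $1/3$, so the execution on $\hat G$ exposes $e$ with probability at least $1/3$. Now sum over $e$.
\end{proof}

Both hard graphs have a small central part $Z$. We call the components of $\hat G-Z$ \emph{territories}.

\begin{lemma}\label{lem:local}
Let $o\in Z$. Suppose that every vertex of $Z$ is within distance $D$ of $o$, that every vertex is within distance $L+D$ of $o$, and that $u,v\notin Z$ are at distance at least $L-2D$ from $Z$. Assume~\eqref{eq:expose}. If $t$ is outside the territory of $u$, then $\delta(z,v)<4D$. If $z$ is outside the territory of $v$, then $\delta(t,u)<4D$.
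\end{lemma}

\begin{proof}
In the first case a shortest path from $u$ to $t$ meets $Z$ at some vertex $c$. Hence
$\delta(z,t)\le(L+D)+D+\delta(c,t)\le\delta(u,t)+4D$,
and the claim follows from~\eqref{eq:expose}. The second case is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put
\[
h=\lceil\log n\rceil+1,\qquad K=2\left\lceil\sqrt{\log n/\log\log n}\right\rceil,\qquad D=(20h)^{K+1}.
\]
Let $B$ be the largest integer for which $s=B^{K/2}$ satisfies $c_0s^8D^2\le n$, where $c_0$ is a large constant. For large $n$ we have $\log^2n\le B\le\Lambda$, $D\le\Lambda$ and $s^8=\Omega(n/D^2)$. We construct $\hat G$ together with $\Omega(s^{10})$ non-edges, and show that one unit of shared cost exposes only $O(KB^4)$ of them.

\subsection{Sites, Boxes and Ports}

There are $s^5$ \emph{left sites} and $s^5$ \emph{right sites}. For each \emph{layer} $\lambda\in\mathbb Z_s$, each site draws a \emph{label} in $[s]$ and an \emph{address} in $[B]^K$. All random choices in this subsection are uniform and independent.

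A \emph{box} of depth $k\in\{0,\dots,K\}$ is a tuple $x=(\lambda,g,\xi,\eta)$ with $g\in[s]$ and $\xi,\eta\in[B]^k$. It contains the sites that have label $g$ in layer $\lambda$ and whose address in that layer begins with $\xi$ (for left sites) or with $\eta$ (for right sites). Deleting the last letters of $\xi$ and $\eta$ gives the \emph{parent} of $x$. A box counts as its own ancestor. Boxes of depth $K$ are \emph{final}. There are $s^6$ final boxes, and every other box has $B^2$ children.

A site $I$ has a \emph{port} $(I,k,i)$ of depth $k$ for each $0\le k\le K$ and $i\in\mathbb Z_s$. It also has one \emph{spare} port. For each $k$ it draws an injection
\[
\theta_{I,k}:[B]^k\to\mathbb Z_{\max(s,B^k)}.
\]
A box $(\lambda,g,\xi,\eta)$ of depth $k$ that contains a left site $I$ \emph{uses} the port $(I,k,\lambda+\theta_{I,k}(\eta)\bmod s)$. At a right site, $\xi$ replaces $\eta$. Since $s$ divides $\max(s,B^k)$, we have the following.
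\begin{itemize}
\item A port of depth $k$ is used by exactly $B^k$ boxes, of which at most $\max(1,B^k/s)$ lie in any one layer.
\item Two distinct boxes of depth $k$ that contain $I$ use the same port of $I$ with probability at most $2/s$ over $\theta_{I,k}$. The probability is zero if they lie in the same layer and $B^k\le s$.
\end{itemize}

A \emph{terminal} is a pair $(I,y)$, where $y$ is a final box containing $I$. Its $K+2$ ports are the ports of $I$ used by the ancestors of $y$, and the spare port of $I$. Every port belongs to at least one terminal. A \emph{candidate} is a pair of terminals $\{(I,y),(J,y)\}$ with $I,J$ on opposite sides. Its layer is that of $y$. Let $F$ be the set of candidates.

A box \emph{hits} the terminal $(I,y)$ if it uses one of that terminal's ports but is not an ancestor of $y$. For a non-spare port $p$, let $\mathcal R(p)$ consist of the boxes that use $p$, together with their parents, siblings and children. Each box using $p$ contributes at most $3B^2$ boxes to $\mathcal R(p)$.

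\begin{lemma}\label{lem:design}
The random choices can be fixed so that the following hold.
\begin{enumerate}
\item[(a)] Every final box contains between $s^2/2$ and $2s^2$ sites of each side.
\item[(b)] Two distinct sites have equal labels in at most $B$ layers.
\item[(c)] For every non-spare port $p$ and final box $y$, at most $25B^3$ terminals $(I,y)$ are hit by boxes of $\mathcal R(p)$ outside the layer of $y$.
\item[(d)] Let $x$ be a box of depth $k$ and let $J$ be a site. At most $4\min(s^2,s^3/B^k)$ candidates in the layer of $x$ have one end at $J$ and the other end hit by $x$. There are none unless $J$ has the label of $x$ in that layer.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $s^{O(1)}$ conditions. We show that each fails with probability $e^{-\Omega(B)}$, which suffices since $B\ge\log^2n$. The counts in (a) and (b) are binomial with means $s^2$ and $1$, so Chernoff bounds apply.

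For (c), reveal the choices of the site that owns $p$. This determines $\mathcal R(p)$. Consider another site $I$ and a box $x\in\mathcal R(p)$ of depth $k'$ outside the layer of $y$. The events $I\in y$ and $I\in x$ are independent, with probabilities $s^{-3}$ and $s^{-1}B^{-k'}$. Given both, $x$ hits $(I,y)$ with probability at most $2/s$. If $p$ has depth $k$, then $k'\ge k-1$ and $|\mathcal R(p)|\le3B^{k+2}$. The expected number of hit terminals at the other sites is thus at most
\[
2s^5\cdot3B^{k+2}\cdot s^{-3}\cdot s^{-1}B^{1-k}\cdot\frac2s=12B^3.
\]
Different sites contribute independently, so a Chernoff bound gives (c).

For (d), reveal the choices of $J$. Each site $I$ of the opposite side forms at most one candidate with $J$ in the layer of $x$. For its end at $I$ to be hit, $I$ must lie in $x$. Then $J$ has the label of $x$, and $x$ shares a port of $I$ with a different box of the same layer and depth. This is impossible if $B^k\le s$. Otherwise the probability for each $I$ is at most $2/(s^2B^k)$, so the mean count is at most $2s^3/B^k$. Since $s\le s^3/B^k\le s^2$, a Chernoff bound gives (d).
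\end{proof}

By (a), $|F|\ge s^{10}/4$. By (b), at most $B$ final boxes contain two given sites, so at most $B$ candidates join two given sites.

\subsection{The Graph}

A \emph{fan} is a rooted tree in which every vertex has at most two children and all leaves have depth $h$. A \emph{diamond} consists of two copies of a fan, glued along their leaves. Its two roots are its entry and its exit. Put $E_{-1}=0$, and $E_k=(20h)^{k+1}$ for $k\ge0$.

\subsubsection{The Center.}
The subgraph $Z$ has a root piece, which we regard as the common parent, of depth $-1$, of the boxes of depth $0$. It also has one piece for each box.
\begin{itemize}
\item The root piece is a fan with root $o$. It has one leaf for each port and one leaf for each box of depth $0$.
\item The piece of a box $x$ of depth $k<K$ begins with a chain of diamonds numbered $E_{k-1},\dots,E_k-1$. The exit of each diamond is the entry of the next. Each diamond has one glued leaf for each site of $x$. The last exit is the root of a fan with one leaf for each child of $x$.
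\item The piece of a final box is a fan with one leaf for each of its sites. The left sites lie below one child of the root and the right sites below the other.
\end{itemize}
The first vertex of the piece of a box is identified with the leaf of that box in the parent piece. We count this vertex as belonging to the parent.

Let $\tau(z)=\delta_Z(o,z)$. Every edge of $Z$ changes $\tau$ by one. Let $H_j$ be the largest value of $\tau$ in a piece of depth $j$. Then $H_{-1}=h$, and $H_j=2hE_j+(j+2)h\le3hE_j$ for $0\le j<K$. Consequently $\tau\le D$ throughout $Z$, and
\begin{equation}\label{eq:growth}
2H_j+5h<E_{j+1}\qquad(-1\le j<K).
\end{equation}

The leaves that stand for sites or ports are called \emph{outlets}. Each outlet $z$ has a port and an \emph{excess} $\eps(z)\le D$. The leaf of a site $I$ in the piece of a box $x$ has the port of $I$ that $x$ uses. Its excess is the number of its diamond, or $E_{K-1}$ if $x$ is final. The leaf of a port in the root piece has that port, and its excess is $3h$. Thus an outlet in a box of depth $k$ has excess at least $E_{k-1}$.

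\subsubsection{The Territories.}
Put $P=20D$ and $M=80D$. Each port is realized by a \emph{port path} of $s^2$ edges, from its \emph{head} to its \emph{foot}.
\begin{itemize}
\item The head is the root of a fan with one leaf for each outlet $z$ of the port. That leaf is joined to $z$ by a path of $M-\tau(z)+\eps(z)$ edges, the \emph{stem} of $z$.
\item The foot is the root of a fan with one leaf for each terminal of the port.
\item Each terminal is a vertex, and is the root of a fan with one leaf for each of its ports. This leaf is joined to the corresponding leaf of the foot fan by a path of $P$ edges, an \emph{arm}.
\end{itemize}
There is one territory for each site, since the spare port connects all terminals of the site.

A site lies in $sB^k\le s^3$ boxes of depth $k$. So there are $O(s^8D)$ outlets, each accounting for $O(D)$ vertices. The port paths have $O(Ks^8)$ vertices in all, and the arms with their fans have $O(Ks^8D)$. The total is $O(s^8D^2)$, which is at most $n$ for a suitable $c_0$. We reach exactly $n$ vertices by attaching to $o$ a binary tree within distance $h$ of $o$, which we include in the root piece. This is $\hat G$. Its maximum degree is $4$, also after a candidate is added.

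Put $L=M+s^2+P+3h$. The \emph{direct path} from an outlet $z$ to a terminal of its port runs through the stem, the port path and an arm. It has length
\begin{equation}\label{eq:direct}
L-\tau(z)+\eps(z).
\end{equation}
Every terminal is within distance $L$ of $o$, by way of the first diamond of its box of depth $0$. Every vertex outside $Z$ lies on a direct path, and so is within distance $L+D$ of $o$. Every terminal is at distance at least $M-D+s^2+P\ge L-2D$ from $Z$. Hence Lemma~\ref{lem:local} applies to all candidates.

\subsection{The Candidates Separated by One Destination}

Fix a destination $t$. Let $u=(I,y)$ and $v=(J,y)$ form a candidate. Call the ordered pair $(u,v)$ \emph{tilted} if $t$ is outside the territory of $I$ and $\delta(t,v)\ge\delta(t,u)+2$.

\begin{lemma}\label{lem:tilted}
The tilted pairs can be divided into two classes with these properties.
\begin{enumerate}
\item Each terminal $v$ is the second member of $O(KB^3)$ pairs of the first class.
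\item Each site $J$ contains the second members of $O(KB^4s^2)$ pairs of the second class.
\end{enumerate}
Moreover, if $(u,v)$ is tilted and $\delta(z,v)<4D$, then every path from $z$ to $t$ contains a port path of the site of $v$.
\end{lemma}

\begin{proof}
Let $(u,v)$ be tilted, with $u=(I,y)$ and $v=(J,y)$. Take a shortest path $\Pi$ from $t$ to $u$. It meets $Z$. Let $z_0$ and $z_1$ be its first and last vertices there.

\emph{Step 1: the shape of $\Pi$.}
Between $z_0$ and $z_1$ the path stays in $Z$, because an excursion contains two stems and $2(M-D)>2D$. After $z_1$ it follows the stem of $z_1$, a port path and an arm. If this arm did not belong to $u$, two more arms would be needed. That would give length at least $L-2D+2P$, whereas $\delta(z_1,u)\le L+D$. So $u$ is a terminal of the port of $z_1$, and $\Pi$ ends with the direct path.

For the part before $z_0$ there are two cases.
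\begin{itemize}
\item[(A)] Either $t=z_0$, or $t$ is an interior vertex of the stem of $z_0$. Then $z_0$ is determined by $t$.
\item[(B)] The vertex $t$ lies in the territory of a site $I_0$, and $\Pi$ traverses the whole stem of $z_0$. Let $w$ be the end of this stem in the head fan, and let $p$ be the port of $z_0$.
\end{itemize}

In case (B), only $K+2$ ports $p$ are possible for the given $t$. Indeed $\delta(t,z_0)\le L+2D$, while a path to $Z$ containing two whole arms has length at least $L-2D+P$. So this part of $\Pi$ contains at most one whole arm. If $t$ lies in the fan or on an arm of a terminal, then $p$ is a port of that terminal. Otherwise $p$ is the port whose stems, fans or path contain $t$.

In case (B) we also have $J\ne I_0$. By way of the spare port, every terminal of $I_0$ is within distance $h+s^2+3(P+2h)\le s^2+4P$ of $w$. On the other hand, $\delta(w,u)\ge(M-D)+(L-2D)>s^2+4P$. So $J=I_0$ would make $v$ closer to $t$ than $u$ is.

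In both cases, $t$ is therefore in $Z$, on a stem, or in the territory of a site other than $J$. A vertex within distance $4D$ of $v$ lies in the fan or on an arm of $v$. This proves the last sentence of the lemma.

\emph{Step 2: the piece containing $z_1$.}
Let $x_0$ and $x_1$ be the pieces containing $z_0$ and $z_1$. Let $j$ be the depth of their lowest common ancestor. The path between $z_0$ and $z_1$ meets that ancestor, so it has length at least $\tau(z_0)+\tau(z_1)-2H_j$. By~\eqref{eq:direct},
\begin{equation}\label{eq:z0u}
\delta(z_0,u)\ge\tau(z_0)+L+\eps(z_1)-2H_j.
\end{equation}
Going through $o$ gives $\delta(z_0,u)\le\tau(z_0)+L$, and hence $\eps(z_1)\le2H_j$. In particular $z_1$ is not in the root piece, where we would have $3h\le2h$. By~\eqref{eq:growth}, the depth of $x_1$ is at most $j+1$. So $x_1$ is an ancestor of $x_0$ or a child of one.

In case (B), inequality~\eqref{eq:z0u} gives $\delta(w,u)\ge M+L+\eps(z_0)-2H_j$. We may instead cross the head fan, take the stem that joins $p$ to the root piece, and go through $o$. This has length at most $2h+(M+2h)+h+L$. Hence $\eps(z_0)\le2H_j+5h$, and by~\eqref{eq:growth} the depth of $x_0$ is also at most $j+1$.

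\emph{Step 3: $x_1$ is not a non-final ancestor of $y$.}
Suppose that it is. Then $z_1$ lies in a diamond. Consider the next diamond of $x_1$. If there is none, consider the first diamond, or the final fan, of the child of $x_1$ that is an ancestor of $y$. It has an outlet $z'$ for $J$, with $\eps(z')=\eps(z_1)+1$, and $v$ is a terminal of the port of $z'$. There is a path of length $\tau(z')-\tau(z_1)$ from $z_1$ to $z'$. By~\eqref{eq:direct} we get $\delta(z_1,v)\le\delta(z_1,u)+1$, so the pair is not tilted.

It follows that either $x_1=y$, or $x_1$ hits $u$. A port of depth $0$ is used by only one box, so $x_1$ has depth at least $1$, and $j\ge0$. We can now list the possible boxes $x_1$.
\begin{itemize}
\item In case (A), $x_1$ is one of at most $K+1$ fixed boxes, namely the ancestors of $x_0$, or a child of one of them. Each of these boxes uses some port, by Lemma~\ref{lem:design}(a). So $x_1$ lies in one of at most $K+1$ fixed sets $\mathcal R(\cdot)$.
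\item In case (B), $x_0$ is a box that uses $p$, and Step 2 shows that $x_1\in\mathcal R(p)$.
\end{itemize}

\emph{Step 4: counting.}
The first class consists of the pairs for which $x_1$ hits $u$ and lies outside the layer of $y$. Only $O(K)$ sets $\mathcal R(\cdot)$ are involved, so Lemma~\ref{lem:design}(c) gives $O(KB^3)$ such pairs for each $v$. All other pairs form the second class. We count them for a fixed site $J$.

Suppose first that $x_1$ hits $u$ and lies in the layer of $y$. In case (A) there are $O(KB^2)$ choices of $x_1$, and each accounts for at most $4s^2$ pairs by Lemma~\ref{lem:design}(d). In case (B), fix $p$ and let $k$ be its depth. Every box of $\mathcal R(p)$ has the label of $I_0$ in its layer. Since $J\ne I_0$, parts (b) and (d) leave at most $B$ layers to consider. Each of these layers accounts for at most
\[
\max(1,B^k/s)\cdot3B^2\cdot4\min(s^2,s^3B^{1-k})\le12B^3s^2
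\]
pairs. Over all choices of $p$ this gives $O(KB^4s^2)$.

Suppose finally that $x_1=y$. The path $\Pi$ avoids the root of the fan of $y$, because from that root there is a path to $v$ as short as the one to $u$. So $z_0$ lies in the half of this fan that contains $z_1$. In case (A), this determines $y$. In case (B), $z_0$ is the leaf of $I_0$, so $y$ contains both $I_0$ and $J$, which leaves at most $B$ choices of $y$. Each choice of $y$ accounts for at most $2s^2$ pairs.
\end{proof}

\subsection{Charging Exposed Candidates to Hops}

Fix any routing trees for $\hat G$ and any set of queries. For a destination $t$, let $\Gamma_t$ be the set of vertices other than $t$ on the routes returned for $t$. The shared cost is $\sum_t|\Gamma_t|$. We show that the queries with destination $t$ expose $O(KB^4|\Gamma_t|)$ candidates.

Let a query $(z,t)$ satisfy~\eqref{eq:expose} for a candidate with ends $u=(I,y)$ and $v=(J,y)$. Then $z\in\Gamma_t$. Note that the balls of radius $4D$ around distinct terminals are disjoint. There are three cases.

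\emph{Case 1: $t$ is in the territory of $I$, and $z$ is in the territory of $J$.}
The vertices $t$ and $z$ determine both sites. So each $z\in\Gamma_t$ accounts for at most $B$ candidates.

\emph{Case 2: $z$ is outside the territory of $J$.}
By Lemma~\ref{lem:local}, $\delta(t,u)<4D$, so $t$ determines $u$. At most $2s^2$ candidates arise in this way. If there is at least one, then $|\Gamma_t|\ge\delta(z,t)\ge\delta(z,v)\ge L-2D\ge s^2$.

\emph{Case 3: $t$ is outside the territory of $I$.}
The pair $(u,v)$ is tilted, and $\delta(z,v)<4D$ by Lemma~\ref{lem:local}. So $z$ determines $v$, and each $z\in\Gamma_t$ accounts for $O(KB^3)$ pairs of the first class. By Lemma~\ref{lem:tilted}, the route from $z$ contains a port path of $J$, which contributes at least $s^2$ vertices to $\Gamma_t$. Hence at most $|\Gamma_t|/s^2$ sites $J$ occur. Each accounts for $O(KB^4s^2)$ pairs of the second class.

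Lemma~\ref{lem:yao} now gives expected shared cost
\[
\Omega\!\left(\frac{s^{10}}{KB^4}\right)=\Omega\!\left(\frac{n^{5/4}}{KB^4D^{5/2}}\right)\ge\frac{n^{5/4}}{\Lambda}.
\]
This proves Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The algorithm maintains a subgraph $X$ of known edges. To \emph{buy} a vertex $t$ is to query $(z,t)$ for all $z$. This has shared cost $n-1$. It reveals $\mathcal T_t$, all distances to $t$, and all edges incident to $t$.

\subsection{Subroutine: Finding Connected Cells}

This subroutine adapts the center selection of~\cite{TZ,MZ}. The only change is that all cluster sizes are estimated from one sample, so that whole trees can be bought.

\begin{lemma}\label{lem:cells}
For $1\le\sigma\le n$, at shared cost $\tilde O(\sigma n)$, one can find a connected spanning subgraph $X$ of $G$ and $O(\sigma\log n)$ vertex sets, called cells, with the following properties. Each cell has a spanning tree in $X$. Each edge of $G$ is in $X$ or has both ends in one cell. With probability $1-O(n^{-2})$, every cell has at most $4n/\sigma$ vertices.
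\end{lemma}

\begin{proof}
Start with $A=\emptyset$ and $W=V$. Repeat the following $\lceil4\log n\rceil$ times, or until $W$ is empty.
\begin{enumerate}
\item Add $2\sigma$ independent uniform elements of $W$ to $A$, and buy them.
\item Buy a fresh uniform sample $S$ of $c\sigma\log n$ vertices, drawn with replacement.
\item Keep in $W$ only those $w$ for which at least a $2/\sigma$ fraction of $S$ lies in $C_A(w)$.
\end{enumerate}
All distances needed in the last step are known. For a large constant $c$, each test has probability at most $n^{-5}$ of removing a vertex whose cluster exceeds $4n/\sigma$, or of keeping one whose cluster is smaller than $n/\sigma$.

For each $v$, the expected number of elements of $W$ strictly closer to $v$ than all the new centers is at most $|W|/(2\sigma)$. So, in expectation, at most $|W|/2$ elements of $W$ have clusters of size at least $n/\sigma$. Thus each round halves the expectation of $|W|$, up to an additive $n^{-4}$. Clusters only shrink as $A$ grows. With probability $1-O(n^{-2})$, the set $W$ ends up empty and all clusters have size at most $4n/\sigma$.

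Now buy every $b\in N_2(A)$, and let $X$ be the union of the bought trees. The cells are the nonempty clusters $C_A(b)$ for $b\in N_2(A)$. If $v\in C_A(b)$ and $w$ is on a shortest path from $b$ to $v$, then
\[
\delta(b,w)=\delta(b,v)-\delta(w,v)<\delta(A,v)-\delta(w,v)\le\delta(A,w).
\]
So $C_A(b)$ spans a subtree of $\mathcal T_b$.

Let $\{u,v\}$ be an edge with $\delta(A,u)\le\delta(A,v)$. If $u\in N_2(A)$, the edge is in $X$. Otherwise, let $b$ be at distance $2$ from $A$ on a shortest path from $A$ to $u$. Then $\delta(b,u)=\delta(A,u)-2$ and $\delta(b,v)\le\delta(A,u)-1$. Hence both ends lie in $C_A(b)$.
\end{proof}

\subsection{Short Queries Suffice for Nearby Pairs}

Say that $(v,b)$ \emph{covers} $\{u,v\}$ in $X$ if $\delta_X(b,v)\ge\delta_X(b,u)+2$. If $X\subseteq G$ and the route from $v$ to $b$ has length $\delta_X(b,v)$, then every covered pair is a non-edge of $G$. The next lemma is the recursion of~\cite{KMZ}, with a bound on the length of its queries.

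\begin{lemma}\label{lem:short}
Let $X$ be a connected $n$-vertex graph of maximum degree at most $\Delta$, and let $R\ge1$. There are at most $n\Lambda$ pairs $(v,b)$, each with $\delta_X(v,b)=O(R\log n)$, that together cover every $\{u,v\}$ with $2\le\delta_X(u,v)\le R$.
\end{lemma}

\begin{proof}
Distances are in $X$. By Lemma~\ref{lem:AP}, it suffices to cover the non-edges inside a set $U$ of diameter $d$ using $|U|\Lambda$ pairs at distance at most $2d+2$. Put $\sigma=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. If $|U|\le\sigma$, take all pairs in $U\times U$.

Otherwise take $A$ from Lemma~\ref{lem:TZ} and add a vertex of $U$ to it. Discard the centers that are not nearest to any vertex of $U$. This does not change $\delta(A,\cdot)$ on $U$, and every remaining center is within distance $d$ of some vertex of $U$. Take all pairs in $U\times N_2(A)$. They have distance at most $2d+2$. Then recurse on $C_A(b)\cap U$ for each $b\in N_2(A)$.

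Consider a non-edge $\{u,v\}$ in $U$ with $\delta(A,u)\le\delta(A,v)$. If $u\in N_2(A)$, then $(v,u)$ covers it. Otherwise there is a vertex $b\in N_2(A)$ with $\delta(b,u)=\delta(A,u)-2$, and $u\in C_A(b)$. If $v\in C_A(b)$ too, the recursion handles the pair. If not, then $\delta(b,v)\ge\delta(A,v)\ge\delta(b,u)+2$, so $(v,b)$ covers it.

A call takes $O(|U|\sigma\log n)$ pairs and makes $O(\sigma\log n)$ calls on sets of size at most $4|U|/\sigma$. So the total size of the sets grows by a factor $O(\log n)$ per level, over $O(\log n/\log\sigma)$ levels. This gives $|U|\Lambda$ pairs.
\end{proof}

\subsection{Algorithm and Analysis}

Algorithm~\ref{alg:complete} receives a connected spanning subgraph $X$ of $G$, a family $\mathcal C$ of cells, and a parameter $R\ge16$. Each cell has a spanning tree in $X$, and each edge of $G$ outside $X$ has both ends in a cell.

An \emph{$r$-net} of a cell $C$ is obtained from its rooted spanning tree as follows. If the tree has depth at most $r$, take only the root. Otherwise take the root and the smallest class of depths modulo $r+1$. Every vertex of $C$ is within distance $r$ of the net in $X$. The net is either a single vertex or has at most $2|C|/r$ vertices.

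\begin{algorithm}[t]
\caption{Completing a Spanning Subgraph}\label{alg:complete}
\begin{algorithmic}[1]
\Procedure{Complete}{$X,\mathcal C,R$}
\State $S\gets n$
\While{$S>R$}
  \For{each $C\in\mathcal C$}
    \State $N\gets$ an $r$-net of $C$, where $r=\lfloor S/16\rfloor$
    \State query all distinct $a,a'\in N$ with $\delta_X(a,a')\le2S$; add the routes to $X$
  \EndFor
  \State $S\gets S/2$
\EndWhile
\State $Y\gets\{\{u,v\}:2\le\delta_X(u,v)\le R\}$
\While{$Y\ne\emptyset$}
  \State among pairs with $\delta_X(v,b)\le c_1R\log n$, choose $(v,b)$ covering most of $Y$
  \State query $(v,b)$
  \If{the route has length $\delta_X(v,b)$}
    \State remove the covered pairs from $Y$
  \Else
    \State add the route to $X$, and remove its edges from $Y$
  \EndIf
\EndWhile
\State \textbf{return} $X$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:complete}
For a suitable constant $c_1$, Algorithm~\ref{alg:complete} returns $G$. Its routes have total length
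\[
O\Big(\sum_{C\in\mathcal C}|C|^2/R\Big)+Rn\Lambda.
\]
\end{lemma}

\begin{proof}
The first loop maintains the invariant that $\delta_X(u,v)\le S$ for every edge $\{u,v\}$ of $G$. This is true at the start. Consider one iteration and an edge outside $X$, with both ends in a cell $C$. Let $a,a'$ be net points within distance $r$ of its ends in $X$. Then $\delta_X(a,a')\le S+2r\le2S$, so $a$ and $a'$ are equal or are queried. Their distance in $G$ is at most $2r+1$. Afterwards, therefore, $\delta_X(u,v)\le4r+1\le S/2$.

Each route in this iteration has length at most $2S$, and a cell $C$ causes $O(|C|^2/S^2)$ queries. Summing over the values of $S$ gives the first term of the bound.

When the second loop starts, $Y$ contains every edge of $G$ outside $X$. A pair leaves $Y$ only when it is added to $X$ or is shown to be a non-edge. So the output is $G$. The queries are counted as in~\cite{KMZ}. A route shorter than $\delta_X(v,b)$ contains a new edge, which happens at most $\Delta n$ times. Every pair in $Y$ has distance between $2$ and $R$ in the current $X$. By Lemma~\ref{lem:short}, each of the other queries removes at least a $1/(n\Lambda)$ fraction of $Y$. So the loop makes at most $n\Lambda$ queries, after absorbing a logarithmic factor. Each has length $O(R\log n)$.
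\end{proof}

To prove Theorem~\ref{thm:upper}, apply Lemma~\ref{lem:cells} and then Algorithm~\ref{alg:complete}, with $\sigma=R=\lceil n^{1/3}\rceil$. The output is always correct, and the running time is polynomial. If all cells are small, then $\sum_C|C|^2=\tilde O(n^2/\sigma)$, and the shared cost is
\[
\tilde O\Big(\sigma n+\frac{n^2}{\sigma R}\Big)+Rn\Lambda\le n^{4/3}\Lambda.
\]
The other event has probability $O(n^{-2})$, and the shared cost never exceeds $n^2$. So it adds only $O(1)$ to the expectation.

\section{Proof of Theorem~\ref{thm:length}}

\subsection{Upper Bound}

Query the edges of $\hat G$ one at a time, and reject as soon as a route has length greater than one. This has total length $O(n)$. If all edges are confirmed, then $\hat G$ is a connected spanning subgraph of $G$. Run Algorithm~\ref{alg:complete} with $X=\hat G$, the single cell $V$, and $R=\lceil\sqrt n\rceil$. Accept if it returns $\hat G$. By Lemma~\ref{lem:complete}, the total length is at most $n^{3/2}\Lambda$.

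\subsection{Lower Bound}

Put $D=\lceil\log n\rceil+1$, and let $q=\Theta(\sqrt{n/\log n})$ be a power of two. Start with a complete binary tree with root $o$ and $q$ leaves. Attach a path of $qD$ edges to each leaf. Make the far end of each such path the root of another complete binary tree with $q$ leaves. To each of the resulting $q^2$ leaves attach a path of $5D$ edges, and call its far end a \emph{tip}.

For a suitable $q$ this tree has at most $n$ vertices. Pad it to $n$ vertices with a binary tree attached to $o$. The result $\hat G$ has maximum degree $3$. Let $Z$ consist of the first binary tree and the padding, and let $L$ be the distance from $o$ to the tips. Let $F$ be the set of pairs of tips in different territories, so that $|F|=\Omega(q^4)$.

Lemma~\ref{lem:local} applies. Suppose that a query $(z,t)$ satisfies~\eqref{eq:expose} for $\{u,v\}\in F$. Then $z$ is within distance $4D$ of $v$, or $t$ is within distance $4D$ of $u$, or $z$ and $t$ lie in the territories of $v$ and $u$. Distinct tips are at distance at least $10D$, so each alternative accounts for at most $q^2$ members of $F$. Moreover,
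\[
2qD\le\delta(u,v)\le\delta(u,t)+\delta(t,z)+\delta(z,v)<2\delta(z,t).
\]
Thus a query that exposes anything has length greater than $qD$, and it exposes at most $3q^2$ members of $F$. Lemma~\ref{lem:yao}, with $\kappa=3q/D$, gives expected total length $\Omega(q^3D)=\Omega(n^{3/2}/\sqrt{\log n})$. This proves Theorem~\ref{thm:length}.

\end{document}
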